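# The Dual Gap Function and Error Bounds Optimal within a Factor of Three for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Aussel, Dutta and Xu used the dual gap function to bound the distance to the solution of a strongly monotone variational inequality on a compact convex set. We give a bound on the distance to a given solution which holds for every continuous monotone map on a closed convex subset of $\mathbb{R}^n$, and which never exceeds theirs. On no individual problem, and at no positive value of the gap, can a nondecreasing function of the dual gap improve this bound by more than a factor 3. The factor 3 is sharp. For compact feasible sets we deduce necessary and sufficient conditions for a Hölder error bound of any order at a unique solution. For polytopes, and monotone maps that are analytic and monotone in a full neighbourhood of each solution, we show that the best exponent for the distance to the solution set is $1$, $1/m$ or $1-1/m$ with $m$ even.

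Keywords: Variational inequalities, dual gap function, error bounds, monotone maps, metric subregularity.

2020 Mathematics Subject Classification: 90C33, 47H05, 49J53.

## 1. Introduction and Motivation

Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $f\colon\mathbb{R}^n\to\mathbb{R}^n$ be continuous. A point $\bar x\in C$ solves the variational inequality $VI(f,C)$ if
$$\langle f(\bar x),x-\bar x\rangle\ge 0,\quad\forall x\in C.$$
Throughout, $f$ is *monotone* on $C$, that is, $\langle f(y)-f(x),y-x\rangle\ge0$ for $x,y\in C$. It is *$\mu$-strongly monotone* if the right-hand side can be replaced by $\mu\|y-x\|^2$ with $\mu>0$. The *dual gap function*
$$g_D(x)=\sup_{y\in C}\langle f(y),x-y\rangle$$
is convex and nonnegative on $C$. By Minty's lemma its zeros in $C$ form the solution set $S$. We ask how far from a solution a feasible point with a given dual gap can be.

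For compact $C$ and $\mu$-strongly monotone $f$, the main theorem of Aussel, Dutta and Xu [2, Theorem 3.1] states that
$$\|x-\bar x\|\le 2\sqrt{\frac{\|f(x)\|}{\mu}\sqrt{\frac{g_D(x)}{\mu}}-\frac{g_D(x)}{\mu}},\quad x\in C.\tag{1}$$
If $f$ is also $L$-Lipschitz, they obtain the bound $(1+L/\mu)\sqrt{g_D(x)/\mu}$ [2, Theorem 3.4].

Two improvements follow from known arguments, and we claim neither as new. First, the choice $y=(x+\bar x)/2$ in the definition of $g_D$ gives
$$\|x-\bar x\|\le2\sqrt{g_D(x)/\mu}.\tag{2}$$
Second, on $C$ the function $g_D$ is a section of the Fitzpatrick function of $T=f+N_C$, where $N_C$ is the normal cone map; see Borwein and Dutta [4]. Carlier's inequality [7], recently extended by Combettes and Mayrand [9], therefore gives $\gamma g_D(x)\ge\|x-(I+\gamma T)^{-1}x\|^2$ for $\gamma>0$. Taking $\gamma=\kappa$, one obtains $\|x-\bar x\|\le2\sqrt{\kappa g_D(x)}$ under the *strong metric subregularity* condition
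$$\|y-\bar x\|\le\kappa\|v\|\quad\text{whenever }v\in T(y).\tag{3}$$
Hölder versions of (3) can be treated in the same way.

These conditions are only sufficient, and the resulting bounds can be too large by an arbitrary factor. Marcotte and Zhu [13] characterized the linear error bound for pseudomonotone plus maps, and growth conditions on $g_D$ serve as hypotheses in [8]. In convex minimization, growth of the objective is equivalent to subregularity of the subdifferential [1] and to a Łojasiewicz inequality [3]. Those proofs rely on the objective function. We know of no corresponding result for the dual gap of a general monotone map.

Let $S(v)$ denote the solution set of $VI(f-v,C)$, fix $\bar x\in S$, and put
$$E(\varepsilon)=\sup_{\|h\|=1}\ \inf_{t>0,\ y\in S(th)}\Big\{\langle h,y-\bar x\rangle+\frac{\varepsilon}{t}\Big\},\quad\varepsilon\ge0,\tag{4}$$
with $\inf\emptyset=+\infty$. Thus $E$ records only how far the solution moves *in the direction of* a perturbation. Our main result, Theorem 3.1, is that for every $\varepsilon>0$
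$$\tfrac13E(\varepsilon)\le\sup\{\|x-\bar x\|:x\in C,\ g_D(x)\le\varepsilon\}\le E(\varepsilon).$$
The upper estimate is elementary and implies (1) and (2). The substance is the lower estimate, whose constant is sharp.

For compact $C$, the lower estimate allows us to characterize, for each $0<\alpha\le1$, the problems satisfying
$$\|x-\bar x\|\le c\,g_D(x)^\alpha,\quad\forall x\in C,\tag{5}$$
for some $c>0$. For $\alpha<1/2$, which includes the order $1/4$ occurring in (1), the bound (5) is equivalent to a Hölder version of (3). For $\alpha=1/2$ it is strictly weaker than (3), unlike quadratic growth in convex minimization. For $\alpha>1/2$ it holds exactly when $v\mapsto S(v)-\bar x$ is linear and skew-symmetric up to a remainder of a specified order.

Section 2 describes the level sets of $g_D$. Section 3 contains the main theorem, its sharpness and the characterizations of (5). In Section 4 we determine the best exponent when $C$ is a polytope and $f$ is analytic and monotone around each solution, without assuming uniqueness. Section 5 points out a limitation of the results.

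## 2. Level sets of the dual gap function

We assume from now on that $S\ne\emptyset$ and fix $\bar x\in S$. Let
$$G=\{(y,v):y\in C,\ v\in f(y)+N_C(y)\}$$
be the graph of $T$, so that $(y,v)\in G$ if and only if $y\in S(v)$.

We use three standard facts. The map $T$ is maximal monotone [15, Example 12.48]. Its range therefore lies between a convex set and the closure of that set [15, Theorem 12.41], and so contains the interior of its own convex hull. Finally, $S(v)\neq\emptyset$ for all $v$ if $C$ is compact or $f$ is strongly monotone [11, Corollary 2.2.5 and Theorem 2.3.3].

Since $(\bar x,0)\in G$, we have $\langle v,y-\bar x\rangle\ge0$ on $G$. For $\varepsilon\ge0$ write
$$C_\varepsilon=\{x\in C:g_D(x)\le\varepsilon\},\qquad \sigma_\varepsilon(h)=\sup_{x\in C_\varepsilon}\langle h,x-\bar x\rangle .$$
The following description is well known; compare [4].

**Proposition 2.1.** *For $\varepsilon\geq 0$ we have $C_\varepsilon=\{x\in\mathbb{R}^n:\langle v,x-y\rangle\le\varepsilon\ \text{ for all }(y,v)\in G\}$.*

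**Proof.** If $x\in C$, normal vectors contribute nonpositive terms to $\langle v,x-y\rangle$, so the supremum over $G$ equals $g_D(x)$. If $x\notin C$, let $y$ be its projection onto $C$ and take $v=f(y)+\tau(x-y)$ with $\tau\to+\infty$. The supremum is then infinite. □

Given finitely many $(y_i,v_i)\in G$ and weights $\lambda_i\ge0$ with sum one, we call the triple
$$(\hat y,\hat v,a),\qquad \hat y=\sum\lambda_iy_i,\quad\hat v=\sum\lambda_iv_i,\quad a=\sum\lambda_i\langle v_i,y_i\rangle-\langle\hat v,\hat y\rangle,$$
an *average*. Each point of $G$ gives an average with $a=0$. This construction and the next inequality come from the transportation formula and the additivity property for enlargements of monotone operators [5, 17].

**Proposition 2.2.** *Any two averages satisfy*
$$\langle\hat v-\hat v',\hat y-\hat y'\rangle+a+a'\ge0.\tag{6}$$
*In particular, $a\ge0$ for every average.*

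**Proof.** The left-hand side equals $\sum_{i,j}\lambda_i\lambda_j'\langle v_i-v_j',y_i-y_j'\rangle$, which is nonnegative. For the last assertion take the two averages equal. □

**Proposition 2.3.** *Let $\varepsilon>0$ and suppose that $C_\varepsilon$ is bounded. For every unit vector $h$ and every $\delta>0$ there is an average $(\hat y,kh,a)$ with $k>0$ such that*
$$\langle h,\hat y-\bar x\rangle+\frac{\varepsilon+a}{k}\le\sigma_\varepsilon(h)+\delta$$
*and $S(th)\ne\emptyset$ for $0<t<k$.*

**Proof.** Translate so that $\bar x=0$. Let $B$ be a closed ball containing $C_\varepsilon$ in its interior. The compact set
$$\partial B\cup\{x\in B:\langle h,x\rangle\ge\sigma_\varepsilon(h)+\delta\}$$
misses $C_\varepsilon$. By Proposition 2.1 and compactness, it also misses a polyhedron
$$Q=\{x:\langle v_i,x\rangle\le\varepsilon+\langle v_i,y_i\rangle,\ i=1,\dots,N\}\supset C_\varepsilon,\qquad(y_i,v_i)\in G.$$
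Since $Q$ is convex, contains $0$ and misses $\partial B$, it lies in $B$. Hence $\max_{x\in Q}\langle h,x\rangle\le\sigma_\varepsilon(h)+\delta$.

Linear programming duality gives $\gamma_i\ge0$ with
$$\sum\gamma_iv_i=h,\qquad\sum\gamma_i\big(\varepsilon+\langle v_i,y_i\rangle\big)\le\sigma_\varepsilon(h)+\delta.$$
With $k=1/\sum\gamma_i$, the weights $\lambda_i=k\gamma_i$ define the required average.

As $Q$ is bounded, no $u\ne0$ satisfies $\langle v_i,u\rangle\le0$ for all $i$. So $0$ is an interior point of $\operatorname{conv}\{v_i\}$. This convex hull also contains $kh$. For $0<t<k$ the point $th$ therefore lies in its interior, and hence in the range of $T$. □

## 3. Error bounds

Let $u_\varepsilon(h)$ denote the inner infimum in (4), and put
$$\rho(\varepsilon)=\sup_{x\in C_\varepsilon}\|x-\bar x\|=\sup_{\|h\|=1}\sigma_\varepsilon(h).$$
Then $\rho$ is the smallest nondecreasing function for which $\|x-\bar x\|\le\rho(g_D(x))$ at all feasible points of finite gap. In this sense it is the best error bound for the given problem.

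**Theorem 3.1.** *Let $f$ be continuous and monotone on a closed convex set $C\subset\mathbb{R}^n$, and let $\bar x$ solve $VI(f,C)$. Then every $x\in C$ with $g_D(x)<\infty$ satisfies*
$$\|x-\bar x\|\le E(g_D(x)),\tag{7}$$
*and for every $\varepsilon>0$ we have, in $[0,+\infty]$,*
$$\rho(\varepsilon)\le E(\varepsilon)\le3\rho(\varepsilon).\tag{8}$$
*More precisely, if $\varepsilon>0$, $C_\varepsilon$ is bounded and $\|h\|=1$, then $u_\varepsilon(\pm h)\ge\sigma_\varepsilon(\pm h)$ and*
$$\big(u_\varepsilon(h)-\sigma_\varepsilon(h)\big)^2+\big(u_\varepsilon(-h)-\sigma_\varepsilon(-h)\big)^2\le\big(\sigma_\varepsilon(h)+\sigma_\varepsilon(-h)\big)^2.\tag{9}$$

**Proof.** We may assume that $\bar x=0$. Let $\varepsilon\ge0$, $x\in C_\varepsilon$, $t>0$ and $y\in S(th)$. Proposition 2.1 gives $\langle h,x\rangle\le\langle h,y\rangle+\varepsilon/t$. Thus $\sigma_\varepsilon\le u_\varepsilon$, which proves (7) and the first inequality in (8).

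The second inequality in (8) is trivial when $C_\varepsilon$ is unbounded. So let $\varepsilon>0$ and let $C_\varepsilon$ be bounded. Fix a unit vector $h$ and $\delta>0$. Proposition 2.3, applied to $h$ and to $-h$, gives averages $(\hat y_\pm,\pm k_\pm h,a_\pm)$ such that, with $s_\pm=\langle\pm h,\hat y_\pm\rangle$,
$$r_\pm:=s_\pm+\frac{\varepsilon+a_\pm}{k_\pm}\le\sigma_\varepsilon(\pm h)+\delta.$$

We first compare each average with points of $G$. For $0<t<k_+$ there is some $y\in S(th)$. Applying (6) to $(\hat y_+,k_+h,a_+)$ and $(y,th,0)$ gives
$$\langle h,y\rangle\le s_++\frac{a_+}{k_+-t}.$$
The same holds for $-h$. Since
$$\inf_{0<t<k}\Big\{\frac\varepsilon t+\frac a{k-t}\Big\}=\frac{(\sqrt\varepsilon+\sqrt a)^2}{k},$$
we obtain
$$u_\varepsilon(\pm h)\le r_\pm+b_\pm,\qquad b_\pm=\frac{2\sqrt{\varepsilon a_\pm}}{k_\pm}.\tag{10}$$

We next compare the two averages with each other. By (6),
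$$s_++s_-\ge-\frac{a_++a_-}{k_++k_-}.$$
Put $k=k_+k_-/(k_++k_-)$, so that $1/k_\pm-1/(k_++k_-)=k/k_\pm^2$. The arithmetic-geometric mean inequality then gives
$$r_++r_-\ge\frac\varepsilon k+k\Big(\frac{a_+}{k_+^2}+\frac{a_-}{k_-^2}\Big)\ge\sqrt{b_+^2+b_-^2}.\tag{11}$$
By (10) and (11),
$$0\le u_\varepsilon(\pm h)-\sigma_\varepsilon(\pm h)\le b_\pm+\delta,\qquad\sqrt{b_+^2+b_-^2}\le\sigma_\varepsilon(h)+\sigma_\varepsilon(-h)+2\delta.$$
Letting $\delta\downarrow0$ proves (9). Finally, (9) yields
$$u_\varepsilon(h)\le2\sigma_\varepsilon(h)+\sigma_\varepsilon(-h)\le3\rho(\varepsilon),$$
and (8) follows. □

**Remark 3.2.** Let $f$ be $\mu$-strongly monotone. Then $S(th)$ consists of one point $y$, and $\|y-\bar x\|\le t/\mu$. Hence
$$E(\varepsilon)\le\inf_{t>0}\Big\{\frac t\mu+\frac\varepsilon t\Big\}=2\sqrt{\varepsilon/\mu},$$
so (7) implies (2). Strong monotonicity also gives
$$g_D(x)\le\sup_{s\ge0}\big(\|f(x)\|s-\mu s^2\big)=\frac{\|f(x)\|^2}{4\mu},$$
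which shows that the right-hand side of (2) is at most that of (1). Moreover, $L\ge\mu$ unless $C$ is a point. Thus (7) contains Theorems 3.1 and 3.4 of [2], without compactness of $C$. □

The next two examples show that both constants in (8) are best possible, even for strongly monotone Lipschitz maps in the plane.

**Example 3.3.** Let $C=\mathbb{R}^2$ and $f(x)=(\mu x_1-x_2,\ x_1+\mu x_2)$ with $\mu>0$. Here $\bar x=0$, and direct computation gives
$$g_D(x)=\frac{1+\mu^2}{4\mu}\|x\|^2,\qquad E(\varepsilon)=2\sqrt{\frac{\mu\varepsilon}{1+\mu^2}}.$$
So (7) is an equality at every point. The bound (2) is too large by the factor $\sqrt{1+\mu^2}/\mu$, which is unbounded as $\mu\downarrow0$. □

**Example 3.4.** *The factor 3 cannot be lowered.* For $0<\delta<1$ let $C=[0,4]\times[-\delta,\delta]$ and $\bar x=(1,0)$. Define
$$f^0(x)=\Big(1+\min_{0\le\theta\le1}\big\{\theta^2x_1-2\theta(1-|x_2|/\delta)\big\},\ \frac{x_2}{\delta^2}\Big),\qquad f(x)=f^0(x)+\delta(x-\bar x).$$
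If $x_1\ge x_1'$ and $\theta$ attains the minimum at $x$, then
$$\langle f^0(x)-f^0(x'),x-x'\rangle\ge\big(\theta(x_1-x_1')-|x_2-x_2'|/\delta\big)^2\ge0.$$
So the Lipschitz map $f$ is $\delta$-strongly monotone. Also $f(\bar x)=0$.

Averaging $\langle f(y),x-y\rangle$ over the two points $y=(0,\pm\delta)$ gives
$$g_D(x)\ge(1-\delta)x_1-1-\delta^3.$$
Hence $0\le x_1\le(2+\delta^3)/(1-\delta)$ on $C_1$, and $\rho(1)\le1+O(\delta)$.

Now let $h=(1,0)$, $t>0$ and $y\in S(th)$. Then $y_2=0$ and $s:=y_1-1\ge0$. Either $s=3$, or
$$t=f_1(y)=\frac s{1+s}+\delta s\le(1+4\delta)\frac{s}{1+s}.$$
In the second case $s>0$, and
$$s+\frac1t\ge\frac{s+1+1/s}{1+4\delta}\ge\frac3{1+4\delta}.$$
Thus $E(1)\ge3/(1+4\delta)$, and $E(1)/\rho(1)\to3$ as $\delta\downarrow0$. □

The second inequality in (8) lets us replace strong monotonicity by a condition that is both necessary and sufficient. It has the form of a Łojasiewicz inequality, with $\langle v,y-\bar x\rangle$ in the role that the objective value plays in [3].

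**Theorem 3.5.** *Let $f$ be continuous and monotone on a compact convex set $C$, let $\bar x\in S$, and let $0<\alpha\le1$. Then (5) holds for some $c>0$ if and only if there is $K>0$ such that*
$$\langle v,y-\bar x\rangle^{1-\alpha}\le K\|v\|\quad\text{for all }(y,v)\in G\text{ with }\langle v,y-\bar x\rangle>0.\tag{12}$$
*One may take $K=3c$ in one direction and $c=2K$ in the other.*

**Proof.** Let $\bar x=0$. Suppose that (5) holds, so that $\rho(\varepsilon)\le c\varepsilon^\alpha$. Take $(y,v)\in G$ with $\varepsilon:=\langle v,y\rangle>0$, and put $h=v/\|v\|$.

Let $t>0$ and $y'\in S(th)$. If $t>\|v\|$, monotonicity gives $\langle h,y'\rangle\ge\langle h,y\rangle=\varepsilon/\|v\|$. If $t\le\|v\|$, then $\varepsilon/t\ge\varepsilon/\|v\|$ and $\langle h,y'\rangle\ge0$. Therefore, by (8),
$$\frac{\varepsilon}{\|v\|}\le u_\varepsilon(h)\le3c\,\varepsilon^\alpha,$$
which is (12) with $K=3c$.

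Conversely, suppose that (12) holds. Let $\varepsilon>0$, $\|h\|=1$ and $0<t<\varepsilon^{1-\alpha}/K$, and choose $y\in S(th)$. By (12) we must have $\langle th,y\rangle<\varepsilon$. Hence $u_\varepsilon(h)\le2\varepsilon/t$. Letting $t\uparrow\varepsilon^{1-\alpha}/K$ gives $\rho(\varepsilon)\le E(\varepsilon)\le2K\varepsilon^\alpha$. For $x\in C$ it remains to let $\varepsilon\downarrow g_D(x)$. □

It is enough to verify (12) for small $v$. Indeed, if $\|v\|\ge r_0>0$, its left-hand side is at most $(\operatorname{diam}C)^{1-\alpha}r_0^{-\alpha}\|v\|$. If the solution is unique, it is even enough to consider $y$ near $\bar x$, because $G$ is closed and $C$ is compact.

To compare (12) with subregularity we need an elementary inequality of Korn type.

**Proposition 3.6.** *Let $C$ be compact, let $r>0$, and put $\Psi(r)=\sup\{\langle v,y-\bar x\rangle:(y,v)\in G,\ \|v\|\le r\}$. There is a skew-symmetric matrix $B_r$ such that*
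$$\|y-\bar x-B_rv\|\le13\sqrt n\,\frac{\Psi(r)}{r}\quad\text{for all }(y,v)\in G\text{ with }\|v\|\le r.$$

**Proof.** Let $\bar x=0$ and $\Psi=\Psi(r)$. Choose $y_j^\pm\in S(\pm re_j)$, where $e_1,\dots,e_n$ is the standard basis. For $(y,v)\in G$ with $\|v\|\le r$, monotonicity gives
$$\langle v,y_j^\pm\rangle\pm r\langle e_j,y\rangle\le2\Psi.$$
Adding these two inequalities gives $\langle v,y_j^++y_j^-\rangle\le4\Psi$. This holds for every $v$ in the ball, so also $\langle v,y_j^++y_j^-\rangle\ge-4\Psi$. It follows that
$$-6\Psi\le\langle v,y_j^+\rangle+r\langle e_j,y\rangle\le2\Psi.$$
Let $A$ be the matrix with rows $-y_j^+/r$. Then $\|y-Av\|\le6\sqrt n\,\Psi/r$.

Since $0\le\langle v,y\rangle\le\Psi$, we get $|\langle v,Av\rangle|\le7\sqrt n\,\Psi$ for $\|v\|=r$. So the symmetric part of $A$ has norm at most $7\sqrt n\,\Psi/r^2$. Take $B_r=(A-A^T)/2$. □

**Theorem 3.7.** *Under the assumptions of Theorem 3.5, put $\beta=\alpha/(1-\alpha)$ when $\alpha<1$. The error bound (5) holds for some $c$ if and only if the corresponding condition below holds. All estimates are uniform in $y\in S(v)$ as $v\to0$.*

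(i) *For $0<\alpha<\frac12$: $\ \|y-\bar x\|=O(\|v\|^\beta)$.*

(ii) *For $\alpha=\frac12$: there are $\kappa>0$ and skew-symmetric matrices $B_r$ such that $\|y-\bar x-B_rv\|\le\kappa r$ whenever $0<r\le1$, $\|v\|\le r$ and $y\in S(v)$.*

(iii) *For $\frac12<\alpha<1$: $\ y=\bar x+Bv+O(\|v\|^\beta)$ for some skew-symmetric matrix $B$.*

(iv) *For $\alpha=1$: $\ S(v)=\{\bar x+Bv\}$ for some skew-symmetric matrix $B$ and all small $v$.*

*The condition in* (ii) *implies $\|y-\bar x\|=O\big(\|v\|\log(1/\|v\|)\big)$.*

**Proof.** Each of (i)–(iii) gives $\langle v,y-\bar x\rangle=O(\|v\|^{1+\beta})$; in (ii) take $r=\|v\|$. Condition (iv) gives $\langle v,y-\bar x\rangle=0$ for small $v$. Since $(1+\beta)(1-\alpha)=1$, inequality (12) holds for small $v$ in every case. Theorem 3.5 yields (5).

Conversely, assume (5), and hence (12). If $\alpha=1$, then $\Psi(r)=0$ for $r<1/K$, and Proposition 3.6 gives (iv). If $\alpha<1$, then $\Psi(r)\le(Kr)^{1+\beta}$, so for some $\kappa$
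$$\|y-\bar x-B_rv\|\le\kappa r^\beta\quad\text{whenever }\|v\|\le r,\ y\in S(v).\tag{13}$$
For $\beta=1$ this is (ii).

We now sum over dyadic scales, as in Campanato's theory [6]. Let $r_j=2^{-j}$. Applying (13) with $r=r_j$ and $r=r_{j+1}$ to all $v$ of norm $r_{j+1}$ gives
$$\|B_{r_{j+1}}-B_{r_j}\|=O(r_j^{\beta-1}).$$
If $\beta<1$, it follows that $\|B_{r_j}\|=O(r_j^{\beta-1})$. If $\beta=1$, then $\|B_{r_j}\|=O(j)$. If $\beta>1$, then $B_{r_j}$ converges to a skew-symmetric matrix $B$, and $\|B_{r_j}-B\|=O(r_j^{\beta-1})$.

Given a small $v\ne0$, choose $j$ with $r_{j+1}<\|v\|\le r_j$ and use (13) with $r=r_j$. The three cases give (i), the logarithmic estimate and (iii), respectively. □

The sufficiency in (i) also follows from Carlier's inequality, as noted in the Introduction. In (iv), the case $B=0$ is the weak sharpness condition $-f(\bar x)\in\operatorname{int}N_C(\bar x)$ of [13]. Strong monotonicity forces $B=0$, so (iv) contains [2, Proposition 3.5].

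The logarithm in Theorem 3.7 cannot be removed. The example is a logarithmic spiral, of the kind familiar from quasiconformal flows [14].

**Example 3.8.** *A square root error bound with vanishing Jacobian.* Identify $\mathbb{R}^2$ with $\mathbb{C}$, let $C$ be the closed unit disc, and put
$$f(z)=\omega(|z|)\,z,\qquad\omega(r)=\frac1{1-i\log r},\qquad f(0)=0.$$
Then $\operatorname{Re}\omega=|\omega|^2=r|\omega'|$. For $|z|=r>0$ we have
$$\langle Df(z)\xi,\xi\rangle\ge\big(\operatorname{Re}\omega(r)-r|\omega'(r)|\big)|\xi|^2=0.$$
So $f$ is monotone. It is of class $C^1$, with $Df(0)=0$.

For $|y|<1$ we have $\langle f(y),y\rangle=|f(y)|^2$. For $|y|=1$, every $v\in T(y)$ has the form $\lambda y$ with $\lambda\ge1$, so $\langle v,y\rangle\le|v|^2$. Theorem 3.5 with $K=1$ gives
$$|x|\le2\sqrt{g_D(x)},\quad x\in C,$$
which is the bound (2) for a 1-strongly monotone map. Yet $|y|=|f(y)|\sqrt{1+\log^2|y|}$, so (3) fails in every neighbourhood of the solution. □

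## 4. The best exponent for analytic maps

We now allow several solutions. We write $A\asymp B$ if each of two nonnegative quantities is at most a constant multiple of the other. The two propositions below extend to monotone maps the normal form that Schulz [16] obtained for convex functions of finite type.

**Proposition 4.1.** *Let $P$ be a monotone polynomial map on $\mathbb{R}^n$ with $P(0)=0$ and $DP(0)$ symmetric. Then $Z=\{u:\langle P(u),u\rangle=0\}$ is a subspace. For $u\in Z$ and $y\in\mathbb{R}^n$ we have $\langle P(y),u\rangle=0$ and $P(y+u)=P(y)$.*

**Proof.** Let $u\in Z$. The nondecreasing polynomial $t\mapsto\langle P(tu),u\rangle$ vanishes at $0$ and $1$, and hence identically. Monotonicity therefore gives
$$\langle P(tu),y\rangle\le\langle P(y),y\rangle-t\langle P(y),u\rangle,\quad t\in\mathbb{R},\ y\in\mathbb{R}^n.\tag{14}$$
Using both $y$ and $-y$, we see that $P(tu)$ grows at most linearly in $t$. So $P(tu)=tDP(0)u$. This is zero, because $DP(0)$ is symmetric positive semidefinite and $\langle DP(0)u,u\rangle=0$.

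Now (14) forces $\langle P(y),u\rangle=0$. Thus $Z$ is the orthogonal complement of the range of $P$. Finally, monotonicity at $y+\tau z$ and $y+u$ gives $\langle P(y+\tau z)-P(y+u),z\rangle\ge0$ for all $z$ and all $\tau>0$. Letting $\tau\downarrow0$ gives $P(y)=P(y+u)$. □

**Proposition 4.2.** *Let $R$ be real analytic and monotone near $0\in\mathbb{R}^n$, with $R(0)=0$ and $DR(0)$ symmetric. After an orthogonal change of coordinates, there are $l\in\{0,\dots,n\}$ and even integers $m_1,\dots,m_l\ge2$ with the following property. Put*
$$\Phi(x)=\sum_{i\le l}\frac{|x_i|^{m_i}}{m_i},\qquad w_i=\frac1{m_i}\ \ (i\le l),\qquad w_i=0\ \ (i>l).$$
*Then, near $0$,*
$$\langle R(x),x\rangle\asymp\Phi(x),\qquad R_i(x)=O\big(\Phi(x)^{1-w_i}\big),\quad i=1,\dots,n.\tag{15}$$

**Proof.** Given $w\in\mathbb{R}^n_+$, assign the weight $\langle w,a\rangle+w_i$ to each term $x^ae_i$ occurring in the Taylor series of $R$. Call $w$ *admissible* if all these weights are at least 1.

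Suppose that $w$ is admissible and has positive entries, and put $D_\tau=\operatorname{diag}(\tau^{w_i})$. The terms of weight 1 form the polynomial map
$$P(x)=\lim_{\tau\downarrow0}\tau^{-1}D_\tau R(D_\tau x).$$
This map is monotone on $\mathbb{R}^n$, and $DP(0)$ is symmetric. So Proposition 4.1 applies to $P$. Its subspace $Z$ is invariant under $D_\tau$, since $\langle P(D_\tau x),D_\tau x\rangle=\tau\langle P(x),x\rangle$.

We construct the $m_i$ in stages. Write $x=(x',x'')\in\mathbb{R}^l\times\mathbb{R}^{n-l}$ and
$$w(\omega)=(1/m_1,\dots,1/m_l,\omega,\dots,\omega).$$
At each stage the following two properties will hold.

(a) $w(\omega)$ is admissible for some $\omega\ge0$ smaller than every $1/m_i$.

(b) The monomials $(x')^a$ of $\langle R(x',0),(x',0)\rangle$ with $\sum a_i/m_i=1$ form a polynomial $\varphi(x')$ which is positive for $x'\ne0$.

They hold for $l=0$, with $\omega=1/2$. We shall also use the following observation.

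(c) If $\omega>0$, $w(\omega)$ is admissible and $Z\supset\{0\}\times\mathbb{R}^{n-l}$, then $w(\omega')$ is admissible for some $\omega'<\omega$.

Indeed, by Proposition 4.1 no term of weight 1 then involves the last $n-l$ coordinates, either as variables or as components. So these terms keep their weight. Only finitely many terms have weight in $(1,2]$, and they keep weight at least 1 when $\omega'$ is close to $\omega$. All other terms keep weight at least 1 when $\omega'\ge\omega/2$.

Assume (a) and (b), and let $\omega\ge0$ be the least number for which $w(\omega)$ is admissible. If $\omega=0$, which is the case when $l=n$, we stop. Otherwise consider $P$ and $Z$ for $w(\omega)$.

If $u\in Z$, then (a) gives $(0,u'')=\lim_{\tau\downarrow0}\tau^{-\omega}D_\tau u\in Z$. Hence $(u',0)\in Z$, and $u'=0$ by (b). Thus $Z\subset\{0\}\times\mathbb{R}^{n-l}$, and the inclusion is strict by (c) and the minimality of $\omega$. It follows that $\langle P(0,x''),(0,x'')\rangle$ is a nonzero, nonnegative homogeneous polynomial of degree $1/\omega$. So $1/\omega$ is an even integer.

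Rotate the coordinates $x''$ so that $Z=\{0\}\times\mathbb{R}^{n-l^+}$ with $l^+>l$. This preserves admissibility, since these coordinates have equal weights. Put $m_i=1/\omega$ for $l<i\le l^+$. With $l^+$ in place of $l$, property (b) holds by the definition of $Z$, and (a) holds by (c). The construction therefore stops after at most $n$ stages, with $w=w(0)$ admissible.

If $l=0$, admissibility means that $R=0$ near $0$, and (15) is trivial. Otherwise choose $r>0$ so that the Taylor series converges absolutely on $[-r,r]^n$. On this cube put
$$\tau=\max_{i\le l}(|x_i|/r)^{m_i}\asymp\Phi(x).$$
Then $\tau\le1$ and $|x^a|\le r^{|a|}\tau^{\langle w,a\rangle}$. By admissibility, this proves the second estimate in (15).

Every monomial of $\langle R(x),x\rangle-\varphi(x')$ has $\langle w,a\rangle\ge1$, and it either has $\langle w,a\rangle>1$ or contains a variable from $x''$. So it is $o(\tau)$ as $x\to0$, and it is bounded by $r^{|a|}\tau$. Dominated convergence gives $\langle R(x),x\rangle=\varphi(x')+o(\tau)$. Finally, $\varphi\asymp\Phi$ by (b) and weighted homogeneity. □

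**Theorem 4.3.** *Let $C$ be a polytope and let $f$ be continuous and monotone on $C$, with $S\ne C$. Suppose that $f$ is real analytic and monotone on a neighbourhood in $\mathbb{R}^n$ of each solution. Then there is a largest exponent $\alpha^*$ for which an error bound*
$$d(x,S)\le c\,g_D(x)^{\alpha^*},\quad\forall x\in C,$$
*holds. Either $\alpha^*=1$, or*
$$\alpha^*=\frac1m\quad\text{or}\quad\alpha^*=1-\frac1m,$$
*where the even integer $m$ is the order of vanishing at $t=0$ of $\langle f(\bar x+tu)-f(\bar x),tu\rangle$ for some $\bar x\in S$ and $u\in\mathbb{R}^n$.*

*Moreover, $\alpha^*\ge1/2$ if and only if, near each $\bar x\in S$, the set $S$ coincides with the solution set of the linearized problem $VI\big(f(\bar x)+Df(\bar x)(\cdot-\bar x),C\big)$. Otherwise $\alpha^*\le1/4$.*

**Proof.** Fix a solution and translate it to $0$. Write
$$f(x)=b+Jx+R(x),$$
where $b=f(0)$ and $J$ is the skew-symmetric part of $Df(0)$. Proposition 4.2 applies to $R$, and we use its coordinates and notation.

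*Step 1: a two-sided estimate of $g_D$.* Let $Q=C\cap[-r,r]^n$ with $r>0$ small, and put $g_Q(x)=\max_{y\in Q}\langle f(y),x-y\rangle$. There is $\tau\in(0,1)$ such that $y'=x+\tau(y-x)\in Q$ for all $y\in C$ and all $x\in C$ near $0$. Monotonicity gives $\langle f(y'),x-y'\rangle\ge\tau\langle f(y),x-y\rangle$. So $\tau g_D(x)\le g_Q(x)\le g_D(x)$ for these $x$.

For $x,y\in Q$ we have
$$\langle f(y),x-y\rangle=\langle b,x\rangle-\langle b+Jx,y\rangle+\langle R(y),x\rangle-\langle R(y),y\rangle.$$
If $r$ is small enough, (15) gives
$$|\langle R(y),x\rangle|\le\tfrac12\langle R(y),y\rangle+K\Phi(x)$$
for some $K$. Here we use Young's inequality for the coordinates $i\le l$, and $|x_i|\le r$ for the others. Put
$$\Gamma_a(x)=\max_{y\in Q}\{-\langle b+Jx,y\rangle-a\Phi(y)\}\ge0.$$
Then there are constants $0<a<a'$ such that
$$\langle b,x\rangle+\Gamma_{a'}(x)-K\Phi(x)\le g_Q(x)\le\langle b,x\rangle+\Gamma_a(x)+K\Phi(x).$$

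For any $0<a<a'$ we have $(a/a')\Gamma_a\le\Gamma_{a'}\le\Gamma_a$. To see the first inequality, replace $y$ by $(a/a')y$ and use $\Phi(sy)\le s^2\Phi(y)$ for $0\le s\le1$. Also $\langle b,x\rangle\ge0$ on $C$, and the choice $y=x/2$ shows that $\Phi(x)=O(g_Q(x))$. Consequently, for $x\in C$ near $0$,
$$g_D(x)\asymp\langle b,x\rangle+\Phi(x)+\Gamma_1(x).$$

Put $m_i'=m_i/(m_i-1)$. For $z\in\mathbb{R}^l\times\{0\}$ let
$$\pi(x,z)=\langle b,x\rangle+\max_{y\in Q}\langle-b-Jx-z,y\rangle.$$
This function is convex and piecewise affine, is nonnegative for $x\in Q$, and vanishes at $(0,0)$. Since $\Phi$ is finite everywhere, Fenchel duality applies to $\Gamma_1$ and the dual minimum is attained. It gives
$$g_D(x)\asymp\min_z\Big\{\pi(x,z)+\sum_{i\le l}|z_i|^{m_i'}+\sum_{i\le l}|x_i|^{m_i}\Big\},\quad x\in C\text{ near }0.\tag{16}$$

*Step 2: the local exponent.* For $p\ge1$ consider the polyhedron
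$$Y_p=\{(x,z):x\in Q,\ \pi(x,z)\le0,\ z_i=0\text{ if }m_i'\le p,\ x_i=0\text{ if }m_i\le p\}.$$
Let $X_p$ be its projection onto the $x$-space. The polyhedra $X_p$ contain $0$ and decrease as $p$ increases. By (16), they coincide with $S$ near $0$ when $p$ is large. Let $p$ be the least number for which this happens. It belongs to the finite set $\mathcal{P}=\{1\}\cup\{m_i,m_i':i\le l\}$.

Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining linear constraints. Apply it to $Y_p$ at $(x,z)$, where $z$ attains the minimum in (16). For $x\in C$ near $0$ we have $g_D(x)\le1$, and we obtain
$$d(x,S)=d(x,X_p)=O\big(g_D(x)^{1/p}\big).$$

Suppose that $p>1$, and let $p^-$ be its predecessor in $\mathcal{P}$. Near $0$, the polyhedron $X_p$ coincides with its tangent cone but not with $X_{p^-}$. So there is $(x,z)\in Y_{p^-}$ with $x$ outside this cone. As $t\downarrow0$ we have $d(tx,S)\asymp t$. On the other hand $(tx,tz)\in Y_{p^-}$, so (16) gives $g_D(tx)=O(t^p)$. Hence no exponent greater than $1/p$ is possible.

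*Step 3: the global exponent.* Cover the compact set $S$ by finitely many open neighbourhoods from Step 2. Let $\alpha^*$ be the least of the corresponding numbers $1/p$. On the rest of $C$ the continuous function $g_D$ has a positive lower bound. So the error bound holds on $C$ with exponent $\alpha^*$.

If $\alpha^*<1$, Step 2 shows that it is the largest exponent. Exponents above 1 are excluded because $g_D(x)\le d(x,S)\max_C\|f\|$ and $S\ne C$. By (15), $m_i$ is the order of vanishing of $\langle f(te_i)-f(0),te_i\rangle$. This proves the first assertion.

It remains to identify $X_2$. Put $H=DR(0)$. By (15), $Hx=0$ if and only if $x_i=0$ for all $i$ with $m_i=2$. Since every $m_i'\le2$,
$$X_2=\{x\in Q:Hx=0,\ \langle b,x\rangle=0,\ \langle b+Jx,y\rangle\ge0\ \ \forall y\in C\}.$$
These points solve the linearized problem. Conversely, let $x\in Q$ solve it. Testing with $y=0$ gives $\langle b,x\rangle+\langle Hx,x\rangle\le0$. Both terms must vanish, and then $x\in X_2$.

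So $p\le2$ exactly when the two solution sets coincide near $0$. If $p>2$, then $p\ge4$. The second assertion follows. □

In particular, if $f$ is also a polynomial map of degree $N$, then $\alpha^*\ge1/(N+1)$ in every dimension. Error bounds for convex polynomials were studied by Yang [18]. For polynomial variational inequalities without monotonicity, Dinh and Pham [10] obtain exponents for the regularized gap function which depend on the dimension.

**Example 4.4.** *All the listed exponents occur.* The value 1 occurs for $f=1$ on $[0,1]$. Let $m$ be even. For $f(x)=x^{m-1}$ on $[-1,1]$, Theorem 3.5 gives $\alpha^*=1/m$. For
$$f(x)=(x_1^{m-1}-x_2,\ x_2^{m-1}+x_1)\quad\text{on }[-1,1]^2,$$
the solution $0$ is unique, and near it $\langle f(y),y\rangle\asymp\|y\|^m$ and $\|f(y)\|\asymp\|y\|$. Theorem 3.5 gives $\alpha^*=1-1/m$. □

**Example 4.5.** *Monotonicity on $C$ alone is not enough in Theorem 4.3.* Let $C=[-1,1]\times[0,1]$ and
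$$f(x)=(4x_1^3x_2,\ 4x_2^3-x_1^4).$$
The symmetric part of $Df$ is positive semidefinite on $C$, so $f$ is monotone there. For $(y,v)\in G$ with $y$ near $0$ we have $\|v\|\ge\|f(y)\|$.

If $y_1^4/2\le4y_2^3\le2y_1^4$, then $|f_1(y)|\asymp\|y\|^{13/3}$. Otherwise $|f_2(y)|\ge\frac12\max\{4y_2^3,y_1^4\}$. Hence $\|y\|=O(\|v\|^{3/13})$, and this order is attained on the curve $4y_2^3=y_1^4$. In particular the solution $0$ is isolated, and therefore unique. By Theorem 3.7(i), the best exponent is $3/16$. □

## 5. A final remark

The bound (5) forces the solution to be unique, and it is natural to ask whether Theorem 3.7 remains true with $d(\cdot,S)$ in place of the distance to $\bar x$. It does not. Let $C=[-1,1]\times[0,1]$ and $f(x)=(4x_1^3x_2,\,-x_1^4)$, which is monotone on $C$. The choice $y=(x_1/2,1)$ gives $g_D(x)\ge x_1^4/4$. Hence $S=\{0\}\times[0,1]$ and
$$d(x,S)\le\big(4g_D(x)\big)^{1/4}.$$
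However, for $y=(t,0)$ and $v=f(y)$ we have $d(y,S)=\|v\|^{1/4}$, whereas Theorem 3.7(i) would require the order $\|v\|^{1/3}$.

Theorem 4.3 settles the case of several solutions for polytopes and maps that are analytic and monotone around each solution. A characterization of Hölder bounds for $d(x,S)$ that covers all continuous monotone maps is left open.
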